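# Polynomially Many Linear Constraints Cannot Replace Entropic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Entropic regularization learns a disjunction of $k$ out of $n$ variables with $O(k\log n)$ mistakes. Warmuth asked in 2006 whether the squared Euclidean distance, helped by additional linear constraints, can achieve comparable performance. In this paper, we show that no polynomial number of constraints suffices. We allow any polyhedron of non-negative weight vectors that contains the target concepts, with no assumption on its symmetry or coefficients, and any start vector with entries of size $\exp(o(\sqrt{\log n}))$. If the polyhedron has polynomially many inequalities, a target with at most three literals forces $\exp(\Omega(\sqrt{\log n}))$ mistakes. For bounded start vectors, a polylogarithmic mistake bound requires $\exp(n^{\Omega(1/\log\log n)})$ inequalities. When the coefficients are also bounded, it requires $\exp(n/\mathrm{polylog}\,n)$ inequalities. Finally, we show that this last exponent is optimal up to logarithmic factors.

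## 1 Introduction

Winnow [7] is the standard on-line algorithm for classification with many irrelevant features. It makes $O(k\log n)$ mistakes on a $k$-literal disjunction, whereas the Perceptron can be forced to make $\Omega(n)$ [6]. The two algorithms come from different regularizers: the relative entropy and the squared Euclidean distance.

A regularizer is only one way to express prior knowledge. One can also restrict the signs of the weights, their sum, or any other linear form. Warmuth [12] asked whether the Euclidean distance plus linear constraints can always replace the entropy, and he put forward disjunctions as the test case.

The answer depends on how many constraints are allowed. With exponentially many, the boundary of a polytope can imitate a level set of the entropy (Section 7). A Euclidean learner built this way still has the entropy inside it. The substantive question is whether a system of manageable size can do the same job.

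In this paper, we answer this question in the negative for constraints on the $n$ weights. Suppose that there are $N$ inequalities, the sign constraints among them, and that the start vector has entries at most $T$ in absolute value. We show that $T$ mistakes can be forced whenever
$$\log n\ \ge\ C\log T\cdot\log(T\log N).$$
If the normalized coefficients are bounded, $n\ge T^C\log N$ is enough.

The proof finds $T$ disjoint blocks of irrelevant variables among which the learner is almost indifferent. A slight bias in the positive examples then draws the weight onto one block, and that block is presented as a negative example. Because the bias is slight, this can be repeated $T$ times.

The main difficulty is to find the blocks. With arbitrary coefficients, a tiny weight on a rare variable can switch a constraint off, so a random block need not resemble the whole set of variables. We remove this effect by repeatedly thinning the variables according to a sampled dual solution.

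Section 2 reviews earlier work, and Section 3 defines the learner. The adversary is given in Section 4, and the dual problem that guides it in Section 5. Section 6 derives the lower bounds, Section 7 examines their tightness, and Section 8 concludes. The proofs are collected in Section 9.

## 2 Related Work

The closest lower bound is that of Kivinen, Warmuth and Auer [6], who forced linearly many mistakes on additive algorithms. Related bounds hold for kernel methods [13] and rotation-invariant learners [10]. These arguments use rotation invariance, or the fact that the weights move within the span of the instances. Linear constraints destroy both properties. We know of no published lower bound that covers arbitrary systems of linear constraints.

On the positive side, Long and Wu [8] proved Winnow-type bounds for a learner that maximizes entropy subject to all past examples. We study the Euclidean counterpart of that scheme, and Section 7 uses the same kind of divergence argument. Amid and Warmuth [2] recovered Winnow's behavior from gradient descent through a non-linear reparameterization, which lies outside our setting.

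Several of our tools are borrowed. Sparsifying a convex combination by sampling is Maurey's method [11], and we combine it with a union bound as in the margin analysis of Schapire et al. [14]. The linear program in Subsection 9.3 is of the soft-margin type used in boosting [4]. Random subprograms of linear programs with bounded coefficients were studied by Alon et al. [1]. Our thinning step is designed for the case in which no such bound is available.

## 3 Constrained Euclidean Learner

An instance is a set $X\subseteq[n]$, and we write $w(X):=\sum_{i\in X}w_i$. The target is a set $S\subseteq[n]$, and $X$ is positive if and only if it meets $S$.

A learner is specified by a polyhedron $K\subseteq\mathbb R_+^n$, a start vector $b\in\mathbb R^n$ and a threshold $\theta\in(0,1]$. In each trial it computes the point nearest to $b$ that fits the past examples:
$$
\begin{aligned}
\min\quad&F(w):=\tfrac12\|w\|^2-\langle b,w\rangle\quad\text{over } w\in K,\\
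\text{subject to}\quad&w(X)\ge1\ \text{ for every past positive }X,\\
&w(X)=0\ \text{ for every past negative }X.
\end{aligned}\tag{1}
$$
It predicts that the new instance $X$ is positive if and only if $w(X)\ge\theta$. The right-hand side $1$ only fixes the scale.

The constraints should not exclude the concepts to be learned. We call $K$ *valid* if it contains the indicator vector $\mathbf 1_S$ of every set with $|S|\le3$. Let $N\ge n$ be the number of inequalities defining $K$, including the $n$ sign constraints.

Validity gives a normal form. An inequality $\langle g,w\rangle\le h$ must have $h\ge0$ and $g_i\le h$ for all $i$. If $h=0$, it follows from the sign constraints. Dividing the other inequalities by $h$, we obtain
$$K=\Big\{w\ge0:\ \sum_i w_ia_i\le\mathbf 1\Big\},\qquad a_{ij}\le1. \tag{2}$$
Here the column $a_i$ lists the coefficients of variable $i$, and $j$ indexes the rows. Negative coefficients may be arbitrarily large in magnitude.

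Throughout, $K$ is valid, $T$ is an integer above a sufficiently large absolute constant, and $\|b\|_\infty\le T$. The letter $C$ denotes absolute constants.

## 4 Adversary

The adversary works with disjoint sets $U,P_1,\dots,P_T$. The non-empty set $U$ is the target. The others are called *blocks*, and $B$ denotes their union. The following lemma reduces the attack to the construction of comparison points.

**Lemma 1.** *Let $\epsilon\in(0,1)$ and $1\ge r_1\ge\dots\ge r_{T+1}\ge0$. For each $t\in[T]$ and each block $P$, let $v=v_{t,P}\in K$ be supported on $U\cup P$ and satisfy*
$$\min_{u\in U}v_u+r_t\,v(P)\ge1+\epsilon,\qquad\sum_{i\in P}v_i^2\le\epsilon^3/T^2.\tag{3}$$
*Suppose that, for all $t$ and $P$, every $w\in K$ supported on $U\cup B$ with*
$$F(w)\le F(v_{t,P}),\qquad\frac{w(U)}{|U|}+r_t\,w(P)+r_{t+1}\,w(B\setminus P)\ge1-\epsilon\tag{4}$$
*has weight at least $1$ on some block. Then the target $U$ forces $T$ mistakes.*

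The proof is given in Subsection 9.1.

A negative start vector acts as an $\ell_1$ penalty. In that case the comparison points can be taken in the convex hull of the targets, so the shape of $K$ plays no role.

**Lemma 2.** *Let $\epsilon\le T^{-4}$ and $\beta<-\epsilon$. If at least $\epsilon^{-4}$ entries of $b$ lie in $[\beta,\beta+\epsilon^2]$, then a three-literal target forces $T$ mistakes.*

The proof is given in Subsection 9.2.

For other start vectors the learner may press against the boundary of $K$. We describe this boundary by duality.

## 5 Dual Problem

Put $\rho:=4T$. Append to (2) a row $j=0$ with $a_{i0}=1/\rho$, and call the resulting polytope $K_\rho$. This row bounds the total weight by $\rho$. It is used only in the analysis.

**Certificates:** For $s\in[1,\infty]$, let $a_i^s$ be the column with entries $\max(a_{ij},-s)$. For $A\subseteq[n]$ and $\eta\in[0,1/2]$, define
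$$\mathcal L(A,s,\eta):=\big\{\lambda\ge0:\ \langle\lambda,a_i^s\rangle\ge1\text{ for all but at most }\eta|A|\text{ indices }i\in A\big\}.$$
A *cost vector* is a vector $h$ with $h_j\ge1/2$ for all $j$ and $h_0\le1$. Set
$$V(h;A,s,\eta):=\min_{\lambda\in\mathcal L(A,s,\eta)}\langle\lambda,h\rangle .$$
We omit $(s,\eta)$ when it equals $(\infty,0)$.

Since $\rho e_0$ is always a certificate, $0\le V\le\rho$, and every minimizer has $\|\lambda\|_1\le2\rho$. The value is non-decreasing in $s$ and non-increasing in $\eta$. We therefore call $V(h;A)$ the *upper value*, $V(h;A,s,\eta)$ the *lower value*, and their difference the *gap*. The upper value cannot increase when $A$ shrinks.

For a variable $u$, put $h(c):=\mathbf 1-c\,a_u$. This is a cost vector for $c\in[0,1/2]$, and both values are concave in $c$. If $\lambda\in\mathcal L(A)$ and $w\in K_\rho$ is supported on $A\cup\{u\}$, then weak duality gives
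$$w(A\setminus\{u\})\le\langle\lambda,h(w_u)\rangle.\tag{5}$$

**Flat Pairs:** The upper value limits the weight that all of $A$ can carry. We shall see that a single random block can carry almost the lower value. We therefore want the gap to be small.

A pair $(u,A)$ is called *$\epsilon$-flat* if there are $s<\infty$, $\eta>0$ and points $c_1<\dots<c_{T+1}$ in $[1/4,1/2]$, with common spacing $\delta\ge T^4\epsilon$, such that

- (F1) $V(h(c_t);A)\le V(h(c_t);A,s,\eta)+\epsilon$ for $t\in[T]$;
- (F2) $V(h(c);A)+c\le V(\mathbf 1;A)+2\epsilon$ for $c\in[0,1/2]$;
- (F3) $|A|\ge s^2\eta^{-2}\epsilon^{-7}\log N$.

Condition (F2) says that weight on $u$ is essentially no cheaper than weight on $A$. It holds whenever some set $A_1$ satisfies
$$A\cup\{u\}\subseteq A_1\quad\text{and}\quad V(\mathbf 1;A)\ge V(\mathbf 1;A_1)-2\epsilon.\tag{6}$$
Indeed, a minimizer $\lambda$ for $V(\mathbf 1;A_1)$ lies in $\mathcal L(A)$ and has $\langle\lambda,a_u\rangle\ge1$. Hence $V(h(c);A)\le V(\mathbf 1;A_1)-c$.

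**Lemma 3.** *Let $(u,A)$ be $\epsilon$-flat. Suppose that $|b_i-\beta|\le\epsilon$ on $A\cup\{u\}$ for some $\beta\in[0,T]$. Then the target $\{u\}$ forces $T$ mistakes.*

The proof is given in Subsection 9.3.

## 6 Mistake Lower Bounds

It remains to find a flat pair inside any large set of variables.

### 6.1 Pruning Step

When the coefficients are bounded, it is enough to delete the few columns that violate a certificate.

**Lemma 4.** *Let $\epsilon=1/(4T^5)$, and suppose that all $a_{ij}\ge-s$, where $s\ge1$. Every set of at least $s^2T^C\log N$ variables contains an $\epsilon$-flat pair.*

The proof is given in Subsection 9.4.

### 6.2 Thinning Step

Without a bound on the coefficients, a certificate for the clipped columns may fail on every original column. We sample a few of its rows and keep only columns on which the sample succeeds. Most columns may be lost. Nevertheless, the survivors look like a random subset to every certificate that is clipped at a lower level. This is the key lemma of the paper.

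**Lemma 5.** *Let $\xi\in(0,1)$, $\eta\in(0,1/2]$, $s\ge1$ and*
$$Q\ge C\,(T^2/\xi)^{12}\,\eta^{-2}\log^4N.$$
*For every cost vector $h$ and every $A$ with $|A|\ge sQ$, there is $A'\subseteq A$ with $|A'|\ge|A|/Q$ such that*

*(a) $V(h;A')\le V(h;A,sQ,\eta/2)+\xi$;*

*(b) $V(h';A',s,\eta/4)\ge V(h';A,s,\eta)-\xi$ for every cost vector $h'$.*

The proof is given in Subsection 9.5.

### 6.3 Zooming Step

One application of Lemma 5 can halve the gap at one cost vector. Treating $T$ cost vectors separately would exhaust the variables. Concavity in $c$ lets us move to shorter and shorter intervals instead, so that $O(\log T)$ applications suffice.

**Lemma 6.** *There is $\epsilon\in[T^{-C},T^{-4}]$, depending only on $T$, such that every set of at least $(T\log N)^{C\log T}$ variables contains an $\epsilon$-flat pair.*

The proof is given in Subsection 9.6.

### 6.4 Mistake Analysis

Take $\epsilon$ from Lemma 6, or from Lemma 4 in the bounded case. Divide $[-T,T]$ into intervals of length at most $\epsilon^2$. Some set $A_0$ of at least $n\epsilon^2/(3T)$ variables has all its start weights in one interval $[\beta,\beta+\epsilon^2]$.

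If $\beta<-\epsilon$, Lemma 2 applies. Otherwise, these weights are within $\epsilon$ of $\max(\beta,0)$. We then find a flat pair in $A_0$ and apply Lemma 3. This proves our main theorem.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $K\subseteq\mathbb R^n_+$ be a valid polyhedron with $N$ inequalities, let $\theta\in(0,1]$, and let $T\ge\max(C,\|b\|_\infty)$ be an integer. Suppose that either*

*(i) $\log n\ge C\log T\cdot\log(T\log N)$, or*

*(ii) all coefficients in (2) are at least $-s$, where $s\ge1$, and $n\ge s^2T^C\log N$.*

*Then the learner (1) makes at least $T$ mistakes on some sequence labeled by a disjunction of at most three variables.*

The theorem has three immediate consequences.

- If $N\le\exp(\exp(\sqrt{\log n}))$ and $\|b\|_\infty\le\exp(o(\sqrt{\log n}))$, then $\exp(\Omega(\sqrt{\log n}))$ mistakes can be forced. This covers every polynomial or quasi-polynomial $N$.
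- If the mistake bound and $\|b\|_\infty$ are polylogarithmic, then $N\ge\exp(n^{\Omega(1/\log\log n)})$.
- If $s$ is polylogarithmic as well, then $N\ge\exp(n/\mathrm{polylog}\,n)$.

## 7 Tightness

The last exponent cannot be improved beyond logarithmic factors. To see this, let $m:=\lceil\log_2(8n)\rceil$ and take a piecewise linear version of the entropy:
$$\phi(x):=x+\frac1m\sum_{l=1}^m(x-2^{-l})_+,\qquad K:=\Big\{w\ge0:\ \sum_i\phi(w_i)\le2k\Big\}.$$
This polytope contains every $\mathbf 1_S$ with $|S|\le k$. Besides the sign constraints, it has $(m+1)^n=\exp(O(n\log\log n))$ inequalities, all with non-negative coefficients.

**Theorem 7.1.** *With this $K$, $b=\mathbf 1$ and $\theta=1/4$, the learner (1) makes at most $128km+4k$ mistakes on every target with at most $k$ literals.*

The proof is given in Subsection 9.7.

## 8 Conclusion

We showed that polynomially many linear constraints cannot give the Euclidean learner (1) the mistake bound of Winnow. For bounded coefficients and start vectors, the necessary and sufficient number is $\exp(n^{1\pm o(1)})$.

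The bounds concern constraints on the weights themselves. This restriction is needed, because the polytope of Section 7 has a short description using $O(n\log n)$ auxiliary variables. Our results do not cover negative weights, very large start vectors, or learners that store only the examples on which they erred. It also remains open whether $n^{\Omega(1)}$ mistakes can be forced against polynomially many constraints with unbounded coefficients.

## References

[1] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 2003.

[2] E. Amid and M. K. Warmuth. Winnowing with gradient descent. *COLT*, 2020.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Demiriz, K. P. Bennett and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 2002.

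[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[6] J. Kivinen, M. K. Warmuth and P. Auer. The Perceptron algorithm versus Winnow: linear versus logarithmic mistake bounds when few input variables are relevant. *Artificial Intelligence*, 1997.

[7] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

[8] P. M. Long and X. Wu. Mistake bounds for maximum entropy discrimination. *NIPS*, 2004.

[9] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[10] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[11] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[12] M. K. Warmuth. Can entropic regularization be replaced by squared Euclidean distance plus additional linear constraints. *COLT* (open problem), 2006.

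[13] M. K. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

[14] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 1998.

## 9 Derivations and Proofs

### 9.1 Proof for Lemma 1

First present the complement of $U\cup B$ as a negative example. Then run $T$ stages.

In stage $t$, choose a block $P$ that has not been presented as a negative example. Form a random set $X$ from one uniform element of $U$, each element of $P$ with probability $r_t$, and each element of $B\setminus P$ with probability $r_{t+1}$, all independently.

Call $X$ *safe* if $v(X)\ge1$ for $v=v_{t,P}$ and for every $v=v_{t',P'}$ with $t'>t$. In the latter case the elements of $P'$ are included with probability at least $r_{t'}$. By (3) and Chebyshev's inequality, each of these at most $T^2$ conditions fails with probability at most $\epsilon/T^2$. So $X$ is safe with probability at least $1-\epsilon$.

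Present every safe outcome as an example. Each meets $U$ and is therefore positive. The point $v_{t,P}$ satisfies all examples presented so far, so the learner's vector $w$ has $F(w)\le F(v_{t,P})$. Moreover, $w(X)\ge1$ on safe outcomes and $w\ge0$, so $\mathbb E\,w(X)\ge1-\epsilon$. This establishes (4).

Hence some block $P'$ has $w(P')\ge1\ge\theta$. Presenting $P'$ as a negative example causes a mistake. Each stage uses up one block, so all $T$ stages can be completed. ∎

### 9.2 Proof for Lemma 2

Among the given variables, choose $U$ of size three and $T$ blocks of size $\lceil9T^2/\epsilon^3\rceil$. Put
$$\mu_t:=2+\frac{t-1}{T},\qquad r_t:=\frac{1+\epsilon}{\mu_t},\qquad v_{t,P}:=\frac{\mu_t}{|P|}\mathbf 1_P.$$
Since $\mu_t\le3$, validity gives $v_{t,P}\in K$. Condition (3) holds.

Let $w$ satisfy (4), and let $W$ be its total weight. Then
$$|\beta|(1-\epsilon)W\le F(w)\le F(v_{t,P})\le|\beta|(\mu_t+\epsilon).$$
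So $W\le\mu_t+5\epsilon$ and $r_tW\le1+4\epsilon$. Since $r_{t+1}\ge1/3$, the second part of (4) gives
$$1-\epsilon\le r_tW-(r_t-r_{t+1})\big(W-w(P)\big).$$
As $r_t-r_{t+1}\ge1/(9T)$, we obtain $W-w(P)\le45T\epsilon$ and $W\ge2-4\epsilon$. Thus $w(P)\ge1$, and Lemma 1 applies. ∎

### 9.3 Proof for Lemma 3

Put $U:=\{u\}$ and $B:=A\setminus\{u\}$. For $t\le T+1$, let $\lambda_t$ attain $\mu_t:=V(h(c_t);A)$. Define the affine function
$$f_t(c):=\langle\lambda_t,h(c)\rangle=f_t(0)-q_tc .$$
Applying (5) to $ce_u+e_i+e_{i'}$ with distinct $i,i'\in B$ shows that $f_t\ge2$ on $[0,1]$. In particular, $2\le\mu_t\le\rho$. By (F2) and $f_t(0)\ge V(\mathbf 1;A)$, we have $(1-q_t)c_t\le2\epsilon$. Hence
$$q_t\ge1-8\epsilon.\tag{7}$$

**Rates:** Put $\zeta_t:=(1-c_t)/\mu_t\in[1/(8T),\,3/8]$ and $r_t:=\zeta_t+3\epsilon$. The affine function $f_{t+1}$ is at least $\mu_t$ at $c_t$ and at least $2$ at $1$. Therefore
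$$\mu_{t+1}\ge\frac{(1-c_{t+1})\mu_t+2\delta}{1-c_t}.$$
This gives $1/\zeta_{t+1}\ge1/\zeta_t+2\delta$, and so
$$\zeta_t-\zeta_{t+1}\ge\delta/(32T^2).\tag{8}$$

**Comparison Points:** Let $D:=2\rho^2/(\eta\epsilon)$. For $t\in[T]$, maximize $x(B)$ subject to
$$\sum_{i\in B}x_ia_i^s\le h(c_t),\qquad0\le x_i\le D/|A|.$$
By linear programming duality, the optimum equals
$$\min_{\lambda\ge0}\ \langle\lambda,h(c_t)\rangle+\frac D{|A|}\sum_{i\in B}\big(1-\langle\lambda,a_i^s\rangle\big)_+.$$
Let $\ell:=V(h(c_t);A,s,\eta)$. If the first term is below $(1-\epsilon/\rho)\ell$, then $\lambda/(1-\epsilon/\rho)\notin\mathcal L(A,s,\eta)$. In that case at least $\eta|A|/2$ summands exceed $\epsilon/\rho$, and the second term is at least $\rho$. So an optimal solution $x^t$ has $x^t(B)\ge\ell-\epsilon\ge\mu_t-2\epsilon$.

Assign the elements of $B$ independently and uniformly to $T$ blocks. For a block $P$, let $y$ be $Tx^t$ restricted to $P$, so that $\mathbb Ey=x^t$. Put $\alpha:=\epsilon/(4\rho)$. By Hoeffding's inequality [5], $y(P)$ and each row of $\sum_iy_ia_i^s$ deviate from their means by more than $\alpha$ with probability at most
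$$2\exp\big(-2\alpha^2|A|/(sTD)^2\big).$$
There are at most $T^2N$ such events, and $sTD/\alpha\le512\,s/(\eta\epsilon^3)$. By (F3), some partition avoids all of them. Fix it, and set
$$v_{t,P}:=c_te_u+y/(1+2\alpha).$$
Since $a_i\le a_i^s$ and $h(c_t)\ge\frac12\mathbf 1$, this point lies in $K_\rho$. Its weight on $P$ is at least $\mu_t-3\epsilon$. Its squared norm on $P$ is at most $\rho TD/|A|\le\epsilon^3/T^2$. Finally,
$$c_t+r_t(\mu_t-3\epsilon)=1+3\epsilon(\mu_t-\zeta_t-3\epsilon)\ge1+\epsilon,$$
so (3) holds.

**Location of the Weight:** Let $w$ satisfy (4), and suppose for contradiction that every block has weight below $1$. Write $c:=w_u$ and $\mu:=w(B)<T$. Define
$$\Phi(x):=\tfrac12x^2-\beta\big(x+f_t(x)\big).$$
The bounds on $v_{t,P}$ give
$$F(v_{t,P})\le\Phi(c_t)+8T\epsilon\le1.$$
On the other hand, $F(w)\ge c^2/2-Tc-T^2$, which forces $c\le3T$. Thus $w\in K_\rho$, and (5) gives $\mu\le f_t(c)$. It follows that $F(w)\ge\Phi(c)-4T\epsilon$.

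By (7), $\Phi'(x)=x-\beta(1-q_t)\ge1/8$ for $x\ge c_t$. Since $\Phi(c)-\Phi(c_t)\le12T\epsilon$, we get
$$c\le c_t+96T\epsilon.\tag{9}$$
The affine function $x+\zeta_tf_t(x)$ equals $1$ at $c_t$ and has slope $f_t(1)/\mu_t\in(0,1]$. Hence $c+\zeta_t\mu\le1+96T\epsilon$.

The second part of (4) implies
$$c+\zeta_t\mu-(\zeta_t-\zeta_{t+1})\,w(B\setminus P)\ge1-4T\epsilon.$$
Together with (8) and (9), this yields
$$w(B\setminus P)\le3200\,T^3\epsilon/\delta\le\tfrac12,\qquad\mu\ge\mu_t-800\,T^2\epsilon\ge\tfrac32.$$
So $w(P)\ge1$, a contradiction. Lemma 1 now applies. ∎

### 9.4 Proof for Lemma 4

Here $a_i^s=a_i$. Given a list of cost vectors and a number $\eta$, repeat the following operation. If some vector on the list has gap above $\epsilon$, take a minimizer for its lower value and delete the columns that it violates.

Each operation removes at most an $\eta$ fraction of the columns. It lowers one upper value by more than $\epsilon$ and raises none. There are therefore at most $\rho/\epsilon$ operations per cost vector.

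First apply this procedure to the given set with the single vector $\mathbf 1$ and $\eta_1:=\epsilon/(2\rho)$. At least half of the columns remain. Call the result $A_1$, and choose any $u\in A_1$.

Next apply it to $A_1$ with $h(c_1),\dots,h(c_T)$, where $c_t:=\frac14+\frac{t-1}{4T}$, and with $\eta:=\eta_1\epsilon/(T\rho)$. The result $A$ satisfies (F1) and omits at most $\eta_1|A_1|$ columns of $A_1$. Thus $\mathcal L(A)\subseteq\mathcal L(A_1,s,\eta_1)$, which gives (6) and hence (F2). Condition (F3) holds because $1/\eta$ and $1/\epsilon$ are polynomial in $T$. ∎

### 9.5 Proof for Lemma 5

Put $\alpha:=\xi/(10\rho)$ and $\kappa:=\rho/\alpha$. We use two consequences of $a_{ij}\le1$ for vectors $\lambda\ge0$ with $\|\lambda\|_1\le2\rho$. They hold at any clipping level $s'$.

- If $\langle\lambda,a_i^{s'}\rangle\ge0$, then the positive and negative parts of $a_i^{s'}$ each have inner product at most $2\rho$ with $\lambda$.
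- Zeroing entries of $\lambda$ of total mass $\alpha$ lowers $\langle\lambda,a_i^{s'}\rangle$ by at most $\alpha$.

**Sampling:** For $\Lambda\ge1$, let $R(\Lambda):=\lceil C\kappa^2\Lambda\log N\rceil$. Let $\tilde\lambda$ be the average of $R(\Lambda)$ independent draws. Each draw equals $2\rho e_j$ with probability $\lambda_j/(2\rho)$, and equals $0$ with the remaining probability.

Suppose that $|y_j|\le\Lambda$ on the support of $\lambda$ and $\langle\lambda,|y|\rangle\le4\rho$. The inner product of one draw with $y$ then has absolute value at most $2\rho\Lambda$ and second moment at most $8\rho^2\Lambda$. By Bernstein's inequality [3], any $n+1$ such vectors $y$ simultaneously satisfy
$$|\langle\tilde\lambda-\lambda,y\rangle|\le\alpha\tag{10}$$
with probability at least $9/10$.

**Test Sets:** Let $\mathcal F$ consist of all averages of $R(s\kappa)$ vectors from $\{0\}\cup\{2\rho e_j\}_j$. Then $\log|\mathcal F|=O(s\kappa^3\log^2N)$. The *test sets* are $A$ itself and the sets
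$$X_\nu:=\{i\in A:\ \langle\nu,a_i^s\rangle<1-2\alpha\},\qquad\nu\in\mathcal F.$$

**Construction of $A'$:** With a large absolute constant $C_1$, put
$$\Lambda:=C_1s\kappa^9\eta^{-2}\log^3N,\qquad R:=R(\Lambda),\qquad L:=sQ.$$
The assumptions give $|A|\ge L\ge12\kappa R\ge\Lambda$.

Let $\lambda$ attain $v:=V(h;A,L,\eta/2)$, and let $G:=\{i\in A:\langle\lambda,a_i^L\rangle\ge1\}$. Then $|G|\ge(1-\eta/2)|A|$. For each $i\in G$, the rows with $a_{ij}<-\Lambda$ have $\lambda$-mass at most $2\rho/\Lambda$. Those with $a_{ij}<-L$ have mass at most $2\rho/L$.

Let $S_j:=\{i\in G:a_{ij}<-\Lambda\}$. Set $\lambda_j$ to zero if $h_j>\kappa$ or $|S_j|>2\kappa|A|/\Lambda$. By Markov's inequality, this removes mass at most $2\alpha$. From now on, $\lambda$ denotes the modified vector, so $\langle\lambda,a_i^L\rangle\ge1-2\alpha$ on $G$.

Draw $\tilde\lambda$ using $R$ samples. For $i\in G$, put $m_i:=\langle\lambda,a_i^\Lambda-a_i^L\rangle\in[0,2\rho]$, and define the event
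$$E_i:=\big\{\langle\tilde\lambda,\,a_i^\Lambda-a_i\rangle\le m_i+\alpha\big\}.$$
The non-negative variable $\langle\tilde\lambda,a_i^\Lambda-a_i^L\rangle$ has mean $m_i$. It is therefore at most $m_i+\alpha$ with probability at least $\alpha/(m_i+\alpha)\ge1/(3\kappa)$. The probability of drawing any row with $a_{ij}<-L$ is at most $R/L\le1/(12\kappa)$. Hence
$$\Pr(E_i)\ge p:=1/(4\kappa).$$
Put $i\in G$ into $A'$ if $E_i$ occurs and an independent coin of bias $p/\Pr(E_i)$ succeeds. Every element of $G$ then survives with probability exactly $p$.

**Concentration on Test Sets:** Fix a test set $X$. The size $|X\cap A'|$ has mean $p|X\cap G|$. Changing one coin changes it by at most $1$. Changing one draw from row $j$ to row $j'$ affects only columns in $S_j\cup S_{j'}$, of which there are at most $4\kappa|A|/\Lambda$. The sum of the squares of these bounds is
$$\Sigma=O(\kappa^4|A|^2\log N/\Lambda).$$
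McDiarmid's inequality [9] bounds the probability of a deviation larger than $x$ by $2\exp(-2x^2/\Sigma)$. Thus
$$\big|\,|X\cap A'|-p|X\cap G|\,\big|\le p\eta|A|/8\tag{11}$$
fails with probability at most $2\exp(-\Omega(C_1s\kappa^3\log^2N))$.

For large $C_1$, (11) holds for all test sets with probability at least $9/10$. Fix an outcome for which this happens and for which (10) also holds for $h$ and all $a_i^\Lambda$ with $i\in G$.

Taking $X=A$ gives $p|A|/2\le|A'|\le9p|A|/8$, which proves the size bound. For the other test sets, (11) yields
$$|X_\nu|>\eta|A|\quad\Longrightarrow\quad|X_\nu\cap A'|>\tfrac38\,p\eta|A|>\tfrac14\,\eta|A'|.\tag{12}$$

**Part (a):** For $i\in A'$, the event $E_i$ and (10) give
$$\langle\tilde\lambda,a_i\rangle\ge\langle\lambda,a_i^\Lambda\rangle-m_i-2\alpha=\langle\lambda,a_i^L\rangle-2\alpha\ge1-4\alpha.$$
So $\tilde\lambda/(1-4\alpha)\in\mathcal L(A')$. Its cost is at most $(v+\alpha)/(1-4\alpha)\le v+\xi$.

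**Part (b):** Let $\lambda'$ attain $v':=V(h';A',s,\eta/4)$. Zero its entries with $h'_j>\kappa$, which have mass at most $\alpha$. Apply (10) at level $s\kappa$ to $h'$ and to the clipped columns that $\lambda'$ originally satisfied. We obtain $\nu\in\mathcal F$ with
$$\langle\nu,h'\rangle\le v'+\alpha,\qquad|X_\nu\cap A'|\le\eta|A'|/4.$$
By (12), $|X_\nu|\le\eta|A|$. Hence $\nu/(1-2\alpha)\in\mathcal L(A,s,\eta)$, and its cost is at most $v'+\xi$. ∎

### 9.6 Proof for Lemma 6

Set
$$z:=\lceil\log_2(16T^6)\rceil,\qquad\epsilon:=\rho\,54^{-z},\qquad H:=\lceil\log_2(\rho/\epsilon)\rceil+495z,\qquad\xi:=\frac{\epsilon}{1000H}.$$
Then $H=O(\log T)$. Choose $Q=(T\log N)^{O(1)}$ large enough for Lemma 5 with this $\xi$ and every $\eta\ge8^{-H}/2$. We may assume that the given set $A_0$ has at least $Q^{3H+2}$ elements.

**Rounds:** We maintain a state $(A,s,\eta)$, initially $(A_0,1,1/2)$. A *round at $h$* proceeds as follows. The three numbers
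$$v_r:=V(h;A,sQ^r,\eta/2^r),\qquad r=0,1,2,$$
are non-decreasing and lie between the lower and upper values at $h$. Choose $r\in\{0,1\}$ such that $v_{r+1}-v_r$ is at most half the gap. Apply Lemma 5 with parameters $(sQ^r,\eta/2^r)$, and pass to the state $(A',sQ,\eta/8)$.

By Lemma 5 and monotonicity, a round has three effects:

- no upper value increases;
- no lower value decreases by more than $\xi$;
- the new gap at $h$ is at most half the old gap plus $2\xi$.

We perform $H$ rounds in total. The additive errors at any cost vector therefore sum to at most $\epsilon/500$. Throughout, $s\le Q^H$ and $|A|\ge Q^{2H+2}$. So Lemma 5 always applies, and (F3) holds at the end.

**Choice of $u$:** Perform $\lceil\log_2(\rho/\epsilon)\rceil$ rounds at $\mathbf 1$. The gap there is now at most $\epsilon+\epsilon/500$. Call the current set $A_1$, and choose $u\in A_1$. Later rounds reduce the lower value by at most $\epsilon/500$. Hence (6), and with it (F2), holds for the final set.

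**Zooming:** Let $f(c)$ and $\ell(c)$ be the current upper and lower values at $h(c)$. We maintain an interval $I$, an affine function $\psi$ and a width $\Delta\ge\epsilon$ such that
$$\psi\le\ell\le f\le\psi+\Delta\quad\text{on }I.\tag{13}$$
Initially, $I=[1/4,1/2]$, $\psi=0$ and $\Delta=\rho$.

Divide $I$ equally by points $x_0<\dots<x_{54}$, including its endpoints. Perform nine rounds at each $h(x_j)$, which is $495$ rounds in all. Afterwards, every grid point has gap at most
$$\Delta/512+\epsilon/500\le\Delta/162.$$
Also, the concave function $y:=f-\psi$ takes values in $[-\Delta,\Delta]$ on $I$.

The increments $d_j:=y(x_{j+1})-y(x_j)$ are non-increasing. Comparing with the first and last eighteen increments gives $d_{18}\le\Delta/9$ and $d_{36}\ge-\Delta/9$. So some $j\in\{19,\dots,36\}$ has $d_{j-1}-d_j\le\Delta/81$.

Let $I':=[x_{j-1},x_{j+1}]$, and let $\chi$ be the chord of $f$ over $I'$. At the midpoint, $f-\chi\le\Delta/162$. A concave function vanishing at both endpoints is at most twice its midpoint value, so $f\le\chi+\Delta/81$ on $I'$. By concavity of $\ell$ and the gap bound at the endpoints, $\ell\ge\chi-\Delta/162$ on $I'$. Thus (13) holds on $I'$ with width $\Delta/54$, while $|I'|=|I|/27$.

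After $z$ such steps, the width is $\epsilon$ and the interval has length $27^{-z}/4$. Divide it equally by $c_1<\dots<c_{T+1}$. The spacing $\delta$ satisfies
$$\epsilon/\delta=16T^2\,2^{-z}\le T^{-4},$$
and (13) gives (F1). ∎

### 9.7 Proof for Theorem 7.1

Call a variable *live* if it has occurred in no negative example. Let $w$ and $w'$ be the learner's vectors before and after a mistake on $X$.

The optimality conditions give a multiplier $\nu\ge0$ and subgradients $\sigma_i\in\partial\phi(w_i)\subseteq[1,2]$ with two properties. First, $\nu(\sum_i\phi(w_i)-2k)=0$. Second, $w$ minimizes $\langle w-\mathbf 1+\nu\sigma,\cdot\rangle$ over the non-negative vectors that satisfy the past examples. In particular, $w_i-1+\nu\sigma_i\ge0$ for every live $i$.

Suppose that every live variable has weight above $1/2$. Then there are fewer than $4k$ live variables, and the mistake is a false positive that removes one of them. This can happen at most $4k$ times.

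Otherwise $\nu\ge1/4$. Put $D_i:=\phi(w_i')-\phi(w_i)-\sigma_i(w_i'-w_i)\ge0$. The optimality conditions give
$$F(w')-F(w)\ge-\nu\langle\sigma,w'-w\rangle\ge\tfrac14\sum_iD_i.$$
Each knot $2^{-l}$ strictly between $w_i$ and $w_i'$ contributes $|w_i'-2^{-l}|/m$ to $D_i$.

For a false negative, the first knot above $w_i$ is at most $2w_i+2^{-m}$ for every $i\in X$. Hence
$$m\sum_iD_i\ge w'(X)-2w(X)-n2^{-m}\ge3/8.$$

For a false positive, $w'$ vanishes on $X$. The variables in $X$ with $w_i>2^{-m}$ have total weight at least $1/8$. Each has a knot in $[\min(w_i,1)/2,\,w_i)$. Hence $m\sum_iD_i\ge1/16$.

In both cases, $F$ increases by at least $1/(64m)$. The optimal value of (1) never decreases. It is at least $-2k$ and at most $F(\mathbf 1_S)\le0$. There are therefore at most $128km$ such mistakes. ∎
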